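# On the Rounding of a Convex Body by a Self-Concordant Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a point $x$ of a convex body $S\subset\mathbb R^n$, let

$$\mathbf{sym}(x,S):=\max\{\alpha\ge 0:\ \alpha(x-S)\subset S-x\}.$$

Belloni and Freund deduced from John's theorem that every interior point $x$ is the center of an ellipsoid that rounds $S$ within the factor $\sqrt n/\mathbf{sym}(x,S)$. Interior-point methods take all of their ellipsoids from the Hessian of one barrier, and their classical guarantee is of order $n/\mathbf{sym}(x,S)$. We determine, up to absolute constants, the smallest $\rho$ for which one barrier can be guaranteed to give the factor $\rho/\mathbf{sym}(x,S)$ at all interior points.

For general convex bodies the answer is $n$, so the classical order cannot be improved. For polytopes with at most $m$ facets the answer is

$$\sqrt{\min\{\,m-n,\ n\ln(2m/n),\ n^2\,\}}.$$

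The lower bounds hold for every $C^2$ function with positive definite Hessian. The upper bounds are attained by self-concordant barriers with parameter at most $2n+1$. In the middle range the barrier is new, and is built from the slacks that define the symmetry function.

We also consider the stronger requirement of rounding $(S-x)\cap(x-S)$ at every $x$. Here we find the optimal worst-case order for general bodies, and for polytopes when self-concordance is not required. For self-concordant barriers on polytopes, our bounds on this factor differ by $O(\ln^{1/4}(2m/n))$.

## 1. Introduction

We study how well the Hessian of a single function can describe a convex body $S\subset\mathbb R^n$ at all of its points. The natural scale is given by the symmetry function

$$\mathbf{sym}(x,S):=\max\{\alpha\ge0:\ \alpha(x-S)\subset S-x\},$$

since no ellipsoid centered at $x$ rounds $S$ within a factor smaller than $1/\mathbf{sym}(x,S)$. Belloni and Freund [1, Theorem 7] used John's theorem [9] to show that for each $x\in\mathbf{int}S$ some origin-centered ellipsoid $E_x$ satisfies

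$$E_x\subset S-x\subset\frac{\rho}{\mathbf{sym}(x,S)}\,E_x \tag{1}$$

with $\rho=\sqrt n$. They also conjectured a better bound at one well-chosen center. That conjecture was recently proved by Xiong and Freund [17]; a version with two centers is due to Brandenberg, González Merino and Grundbacher [3].

An interior-point method needs an ellipsoid at every point, and it uses the Dikin ellipsoids of a self-concordant barrier [14, 16]. A barrier with parameter $\nu$ satisfies (1) with $\rho=\nu+2\sqrt\nu$, see [13, Theorem 4.2.5], and $\nu=O(n)$ can always be achieved [14]. This gives $\rho=O(n)$, the square of John's factor. We ask whether a better barrier can close this gap, and how the answer depends on the number of facets.

Section 2 states the answer. For polytopes with at most $m$ facets the optimal worst-case $\rho$ has order $\sqrt{\min\{m-n,\,n\ln(2m/n),\,n^2\}}$ (Theorem 1). For general convex bodies it has order $n$ (Theorem 2). In particular, John's factor can be guaranteed up to a constant only when $\min\{n,m/n\}$ is bounded.

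Section 3 contains the lower bounds. Laddha, Lee and Vempala [11] observed that the universal and entropic barriers can lose a factor of order $n$, and contrasted them with barriers whose ellipsoids resemble John's. We show that on the unit ball of $\|u\|_\infty+\|w\|_1$, with $u$ and $w$ of equal dimension, *every* function loses a factor of order $n$ (Theorem 3). On the cross-polytope every function loses a factor of order at least $n/\ln n$ (Theorem 4). The proofs compare two martingales with the same endpoints. Testing convexity against random signs and martingales is an idea from Banach space theory, see Kwapień [10] and Pisier [15].

Section 4 constructs the optimal barrier for polytopes (Theorem 5). The closest earlier result is that of Lee and Sidford [12]. Their Lewis weight function satisfies (1) with $\rho=O(\sqrt{n\ln m})$ after scaling by a constant. However, their proof of self-concordance multiplies it by a power of $\ln m$, which enlarges both $\rho$ and $\nu$. Our barrier has no such loss. It is a weighted form of the universal barrier, written as a log-Laplace transform as in Güler [8]. Its self-concordance follows from the moment inequality of Bubeck and Eldan [5]. We bound its Hessian with the Brascamp–Lieb inequality; see Gopi et al. [7] for earlier work on the smoothness and self-concordance of log-Laplace transforms. The new ingredients are the choice of weight and a tail bound for the slacks of a random point.

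Section 5 treats the rounding of $(S-x)\cap(x-S)$. The square of this rounding factor is the parameter $\bar\nu$ introduced in [11] to analyze the Dikin walk. For polytopes we show that the best worst-case $\bar\nu$ of a Hessian has order $n\min\{n,\ln(2m/n)\}$. We also construct self-concordant barriers with $\bar\nu=O(n\ln^{3/2}(2m/n))$ (Theorem 6). Whether the exponent $3/2$ can be lowered to $1$ remains open. We make no claims about the cost of evaluating any of these barriers.

**Notation.** A convex body is a compact convex set with nonempty interior. We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $a_+:=\max\{a,0\}$. A *sign vector* is a random vector whose entries are independent and uniform on $\{-1,1\}$. We abbreviate $h^THh$ by $H[h]$. The symbols $c$ and $C$ without subscripts denote positive absolute constants. The standard facts that we use are stated in Appendix A.

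## 2. Rounding Functions and Symmetry

Throughout the paper we assume:

**Assumption A:** $S\subset\mathbb R^n$ is a convex body.

Let $F$ be a $C^2$ function on $\mathbf{int}S$ with positive definite Hessian, and define

$$\|v\|_x^2:=\nabla^2F(x)[v],\qquad E_x:=\{v:\|v\|_x\le1\},\qquad M_x:=(S-x)\cap(x-S).$$

We call $F$ *$\rho$-rounding* if (1) holds for all $x\in\mathbf{int}S$. We call it *locally $\rho$-rounding* if $E_x\subset M_x\subset\rho E_x$ for all $x\in\mathbf{int}S$. For a self-concordant barrier the inner inclusions are automatic.

**Theorem 1.** *Let $m>n\ge1$ and $\varphi:=\sqrt{\min\{m-n,\ n\ln(2m/n),\ n^2\}}$.*

*(i) Every $n$-dimensional polytope with at most $m$ facets has a $60\varphi$-rounding self-concordant barrier with parameter at most $2n+1$.*

*(ii) There is an $n$-dimensional polytope with at most $m$ facets on which every $\rho$-rounding function has $\rho\ge\varphi/300$.*

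**Theorem 2.** *Under Assumption A, $S$ has a locally $\sqrt{(n+1)(n+2)}$-rounding self-concordant barrier with parameter $n+1$. For every $n\ge2$ there is a centrally symmetric polytope in $\mathbb R^n$ on which every $\rho$-rounding function has $\rho\ge n/300$.*

The first assertion of Theorem 2 is classical up to the constant, and is included for comparison. Both theorems are proved in Sections 3 and 4. We first record some consequences of the definitions.

**Proposition 1.** *Under Assumption A, a locally $\rho$-rounding function is $\rho$-rounding. If $F$ is $\rho$-rounding and $x\in\mathbf{int}S$, then:*

*(i) $x\pm v/\|v\|_x\in S$ for all $v\neq0$;*

*(ii) $\rho\ge1$, and $\|v\|_x\le\rho/\mathbf{sym}(x,S)$ for all $v\in\frac12(S-S)$;*

*(iii) if $S$ is the unit ball of a norm $\|\cdot\|$, then for all $v$,*

$$\|v\|_x^2\le\frac{4\rho^2\|v\|^2}{(1-\|x\|)^2}. \tag{2}$$

*Proof.* Let $\alpha=\mathbf{sym}(x,S)$. The first assertion follows from $\alpha(S-x)\subset M_x$, and (i) restates $E_x\subset S-x$. Since $(\alpha/\rho)(x-S)\subset E_x\subset S-x$, we have $\rho\ge1$. The set $(\rho/\alpha)E_x$ is convex and contains both $S-x$ and $x-S$, which gives (ii). For a unit ball, $\alpha=(1-\|x\|)/(1+\|x\|)$ by [1, Proposition 2], so (iii) follows from (ii). □

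*Remark 1.* The obstacle is not a lack of continuity. Take $E\subset S-S\subset\sqrt n\,E$ by John's theorem, and let $\delta(x):=\mathbf{sym}(x,S)/(1+\mathbf{sym}(x,S))$. This function is concave [1, Theorem 1], and $\delta(x)(S-S)\subset S-x$. Hence the ellipsoids $\delta(x)E$ satisfy (1) with $\rho=2\sqrt n$. Theorem 2 shows that in general no family this good comes from a Hessian.

## 3. Lower Bounds

### 3.1. Polytopes with Many Facets

For integers $q,k\ge1$ define

$$S_{q,k}:=\{(u,w)\in\mathbb R^q\times\mathbb R^k:\ \|u\|_\infty+\|w\|_1\le1\}.$$

This is a symmetric polytope described by $2q\cdot2^k$ inequalities.

**Theorem 3.** *Every $\rho$-rounding function on $S_{q,k}$ has $\rho\ge\sqrt{qk}/100$.*

**Theorem 4.** *For $n\ge8$, every $\rho$-rounding function on $\{x\in\mathbb R^n:\|x\|_1\le1\}$ has $\rho\ge n/(100\ln n)$.*

The idea is as follows. Spreading $u$ over the vertices of a cube that nearly fills its slice of $S_{q,k}$ must raise the mean of $F$ by order $q$. Spreading $w$ over $k$ unused coordinates shrinks that slice by a constant factor, yet raises the mean by only $O(\rho^2/k)$. We perform these moves in the two possible orders and compare. Both proofs use the following lemma.

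**Lemma 1.** *Let $F$ be $C^2$ near the box $B=\{x+\sum_{i=1}^r\theta_ig_i:|\theta_i|\le1\}$. Suppose that $a\le\nabla^2F(y)[g_i]\le b$ for all $y\in B$ and all $i$. Then for a sign vector $\epsilon$,*

$$\frac{ra}2\le\mathbb E\,F\Big(x+\sum_{i=1}^r\epsilon_ig_i\Big)-F(x)\le\frac{rb}2 .$$

*Proof.* Add the terms $\epsilon_ig_i$ one at a time. By Taylor's theorem, $\frac12(F(y+g_i)+F(y-g_i))-F(y)$ lies in $[a/2,b/2]$ at each step. □

**Proof of Theorem 3.** Define the integer $J\ge0$ by $4^J\le\max\{k/2,1\}<4^{J+1}$, so that $4^J>k/8$. Choose disjoint blocks of coordinates of $w$ with sizes $k_j:=2^{J+j}$, $j=1,\dots,J$. They fit, because for $J\ge1$ their total size is less than $2\cdot4^J\le k$.

Put $t_j:=4^{-j}$ and $w_0:=0$. Obtain $w_j$ from $w_{j-1}$ by filling block $j$ with independent random entries $\pm3t_j/k_j$. Then $\|w_j\|_1=1-t_j$. With $\epsilon\in\mathbb R^q$ an independent sign vector, define

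$$W_j:=\mathbb E\big[F(\tfrac12t_j\epsilon,\,w_j)-F(0,w_j)\big].$$

We estimate these numbers in three steps.

First, apply Lemma 1 at the origin to the single vector $g=(\epsilon/2,0)$, conditionally on $\epsilon$. By (2) we may take $b=4\rho^2$. Since $\epsilon$ and $-\epsilon$ have the same law,

$$W_0\le2\rho^2. \tag{3}$$

Second, let $1\le j\le J$ and condition on $\epsilon$ and $w_{j-1}$. Apply Lemma 1 at $(\frac12t_j\epsilon,w_{j-1})$ to the $k_j$ coordinate vectors of block $j$, scaled to norm $3t_j/k_j$. Every point of the box has norm at most $1-t_j/2$, so (2) allows $b=144\rho^2/k_j^2$. Thus

$$\mathbb E\,F(\tfrac12t_j\epsilon,w_j)\le\mathbb E\,F(\tfrac12t_j\epsilon,w_{j-1})+72\rho^2/k_j .$$

Jensen's inequality gives $\mathbb E F(0,w_j)\ge\mathbb E F(0,w_{j-1})$. Since $t_j=t_{j-1}/4$, convexity also gives

$$F(\tfrac12t_j\epsilon,w_{j-1})-F(0,w_{j-1})\le\tfrac14\big[F(\tfrac12t_{j-1}\epsilon,w_{j-1})-F(0,w_{j-1})\big].$$

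Combining the three inequalities yields

$$W_j\le\tfrac14W_{j-1}+72\rho^2/k_j. \tag{4}$$

Third, at an interior point $x=(u,w_J)$, Proposition 1(i) gives $\|(e_i,0)\|_x\ge1/t_J$. Apply Lemma 1 at $(0,w_J)$ with $g_i=(\frac12t_Je_i,0)$ and $a=1/4$ to get

$$W_J\ge q/8. \tag{5}$$

It follows from (3), (4) and (5) that

$$\frac q8\le4^{-J}\rho^2\Big(2+72\sum_{j=1}^J2^{j-J}\Big)\le146\cdot4^{-J}\rho^2 .$$

Therefore $\rho^2\ge q4^J/1168\ge qk/9344$. □

*Remark 2.* The proof uses only points with $1-\|x\|\ge t_J/2\ge1/(2k)$. The bound therefore holds even if (1) is required only where $\mathbf{sym}(x,S)\ge1/(4k)$.

**Proof of Theorem 4.** Let $q=\lfloor n/4\rfloor$ and $J=\lceil\log_4q\rceil$. For $u\in[-1,1]^q$ and $w\in\mathbb R^{n-2q}$ put

$$x(u,w):=\Big(\frac{\mathbf 1+u}{4q},\ \frac{\mathbf 1-u}{4q},\ w\Big),\qquad\text{so that}\qquad\|x(u,w)\|_1=\tfrac12+\|w\|_1 .$$

Choose $J$ disjoint blocks of coordinates of $w$, each of size $k=\lfloor(n-2q)/J\rfloor\ge q/J$. Put $t_j:=4^{-j}/2$ and $w_0:=0$, and obtain $w_j$ by filling block $j$ with independent entries $\pm3t_j/k$. Then $1-\|x(u,w_j)\|_1=t_j$. Define

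$$W_j:=\mathbb E\,[F(x(\epsilon,w_j))-F(x(0,w_j))].$$

The vectors $g_i=(e_i,-e_i,0)/(4q)$ have norm $1/(2q)$, so Lemma 1 and (2) give $W_0\le2\rho^2/q$. Applied to block $j$, together with Jensen's inequality, they give $W_j\le W_{j-1}+18\rho^2/k$.

Now let $x=x(u,w_J)$ and $\theta>1$. One of the points $x\pm\theta g_i$ has norm at least $\|x\|_1+(\theta-1)/(2q)$. Since $t_J\le1/(2q)$, that point lies outside the body when $\theta>2$. Hence $\|g_i\|_x\ge1/2$, and Lemma 1 gives $W_J\ge q/8$. Altogether

$$q/8\le(2+18J^2)\rho^2/q,$$

so $\rho\ge q/(13J)$. The result follows from $q\ge n/8$ and $J\le\log_4n$. □

### 3.2. Polytopes with Few Facets

**Proposition 2.** *For $1\le r\le n$ there is an $n$-dimensional polytope with $n+r$ facets on which every $\rho$-rounding function has $\rho^2\ge r/5$.*

*Proof.* Let $S=\Delta\times[0,1]^{r-1}$, where $\Delta$ is a simplex of dimension $n-r+1$ with centroid $x^c$. Put $\alpha=1/(n-r+1)$ and $x=(x^c,\frac\alpha{1+\alpha}\mathbf 1)$. The symmetry of a product is the minimum over its factors [1, Proposition 3], so $\mathbf{sym}(x,S)=\alpha$.

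Proposition 1(i) gives $\|(0,e_i)\|_x\ge1/\alpha$. Proposition 1(ii) gives $\|(0,\epsilon/2)\|_x\le\rho/\alpha$ for every sign vector $\epsilon$. Squaring and averaging over $\epsilon$ yields $\rho^2\ge(r-1)/4$. Since also $\rho\ge1$, the claim follows. □

**Proof of Theorem 1(ii).** For $m\le2n$ use Proposition 2 with $r=m-n$. For $m>2n$ put

$$k:=\min\big\{\lfloor n/2\rfloor,\ \lfloor\log_2(m/(2n))\rfloor\big\}.$$

If $k=0$, then $n=1$ or $m<4n$. In either case $\varphi^2\le3n$, and Proposition 2 with $r=n$ suffices.

If $k\ge1$, then $k\ge\frac14\min\{n,\ln(2m/n)\}$. Take $q=n-k\ge n/2$. The polytope $S_{q,k}$ has at most $m$ facets, and $qk\ge\varphi^2/8$. Theorem 3 completes the proof. □

## 4. A Barrier Built from the Symmetry Function

The main result of this section is:

**Theorem 5.** *Let $S\subset\mathbb R^n$ be an $n$-dimensional polytope with $m$ facets, and let $p:=2+\ln(m/n)$. Then $S$ has a $34\sqrt{np}$-rounding self-concordant barrier with parameter $2n+1$.*

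We work in the cone $K\subset\mathbb R^d$ generated by $S\times\{1\}$, where $d:=n+1$. Let $K^*$ denote its dual cone.

### 4.1. Weighted Universal Barriers

**Lemma 2.** *Under Assumption A, let $g>0$ be logconcave on $\mathbf{int}K^*$, homogeneous of degree $N\ge0$, and nondecreasing in the directions of $K^*$. Put $\nu:=N+d$ and*

$$F(z):=\ln\int_{\mathbf{int}K^*}e^{-\langle y,z\rangle}g(y)\,dy,\qquad z\in\mathbf{int}K. \tag{6}$$

*Then $x\mapsto F(x,1)$ is a self-concordant barrier for $S$ with parameter $\nu$. If $Y$ has density proportional to the integrand and $R:=\langle Y,z\rangle$, then*

$$\nabla^2F(z)[h]=\mathrm{Var}\langle Y,h\rangle,\qquad\mathbb E R=\nu,\qquad\mathbb E R^2=\nu(\nu+1). \tag{7}$$

*Proof.* Monotonicity and homogeneity bound $g(y)$ by a multiple of $\|y\|_2^N$. So $F$ is finite and smooth. Its derivatives along $h$ are the cumulants of the logconcave random variable $-\langle Y,h\rangle$. This gives the variance formula, and (A2) gives self-concordance.

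A change of variables shows that $F(\theta z)=F(z)-\nu\ln\theta$. Hence $\mathbb E e^{-\theta R}=(1+\theta)^{-\nu}$, which gives the moments of $R$. Homogeneity also gives $\nabla^2F(z)z=-\nabla F(z)$ and $\nabla^2F(z)[z]=\nu$. By the Cauchy–Schwarz inequality, $\langle\nabla F(z),h\rangle^2\le\nu\nabla^2F(z)[h]$.

Finally, fix $y_0\in\mathbf{int}K^*$ and restrict the integral to $y_0+K^*$. This gives

$$e^{F(z)}\ge g(y_0)e^{-\langle y_0,z\rangle}\int_{K^*}e^{-\langle y,z\rangle}dy,$$

and the right side tends to infinity as $z$ approaches a point of $\partial K$. □

**Proof of Theorem 2.** Take $g\equiv1$ and $z=(x,1)$. If $v\in M_x$ and $h=(v,0)$, then $z\pm h\in K$, so $|\langle Y,h\rangle|\le R$. By (7), $\|v\|_x^2\le d(d+1)$. The second assertion is Theorem 3 with $k=\lfloor n/2\rfloor$ and $q=n-k$. □

### 4.2. Potentials and Their Slacks

For the rest of the paper $S$ is a polytope with $m$ facets, and $p=2+\ln(m/n)$. Thus $p\ge2$ and $me^{-p}=n/e^2$. Write

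$$K=\{z:\ s_i(z):=\langle c_i,z\rangle\ge0,\ i=1,\dots,m\},$$

with $c_i$ scaled so that $s_i(x,1)$ ranges over $[0,1]$ as $x$ ranges over $S$. Proposition 1 of [1] states that $\mathbf{sym}(x,S)=\min_i s_i(x,1)/(1-s_i(x,1))$. Therefore

$$\delta(x):=\min_is_i(x,1)=\frac{\mathbf{sym}(x,S)}{1+\mathbf{sym}(x,S)}\ge\frac{\mathbf{sym}(x,S)}2. \tag{8}$$

Call $\Psi:\mathbb R^m\to\mathbb R$ a *potential of degree $N$* if it is smooth and convex, has positive partial derivatives, and satisfies $\Psi(\ell+\theta\mathbf 1)=\Psi(\ell)+N\theta$. For $z\in\mathbf{int}K$ put

$$t_i:=1/s_i(z),\qquad\ell_i:=\ln t_i,\qquad G(z):=\Psi(\ell),\qquad\sigma:=\nabla\Psi(\ell).$$

Then $\sum_i\sigma_i=N$, and the chain rule gives

$$-\nabla G(z)=\sum_i\sigma_it_ic_i,\qquad\nabla^2G(z)[h]=\sum_i\sigma_it_i^2s_i(h)^2+\nabla^2\Psi(\ell)\big[(t_is_i(h))_i\big]. \tag{9}$$

In particular $\nabla^2G\succ0$ and $-\nabla G\in\mathbf{int}K^*$. We do not assume that $G$ is self-concordant.

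Convexity gives $\Psi(\ell)\ge\Psi(0)+\langle\nabla\Psi(0),\ell\rangle$, so $G$ is bounded below by a logarithmic barrier with positive weights, plus a constant. Hence for $y\in\mathbf{int}K^*$ the problem

$$\ln g(y):=\min_{z\in\mathbf{int}K}\ \{\langle y,z\rangle+G(z)\} \tag{10}$$

has a unique solution $Z(y)$. It satisfies $y=-\nabla G(Z(y))$ and $\langle y,Z(y)\rangle=N$. By the implicit function theorem,

$$\nabla\ln g=Z,\qquad\nabla Z=-\nabla^2G(Z)^{-1}. \tag{11}$$

So $g$ is logconcave and nondecreasing along $K^*$, and it is homogeneous of degree $N$. Lemma 2 applies, and we call the function $F$ in (6) the *barrier of $\Psi$*.

From now on $z$ is the point at which $F$ is examined, while $t_i$ and $\sigma_i$ are evaluated at $Z(y)$, or at the random point $Z(Y)$. By (7), (9), (11) and the Brascamp–Lieb inequality (A3),

$$\nabla^2F(z)[h]\le\mathbb E\,\nabla^2G(Z(Y))[h],\qquad R=\sum_i\sigma_it_is_i(z). \tag{12}$$

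The difficulty is that $Z(Y)$ may be much closer to $\partial K$ than $z$ is. The next lemma controls this.

**Lemma 3.** *Let $\Psi$ be a potential, and fix $z\in\mathbf{int}K$ and an index $i$.*

*(i) $\mathbb E\,s_i(Z(Y))\le s_i(z)$.*

*(ii) Let $0<\beta\le s_i(z)$, $\gamma\ge0$ and $L>0$, and put $V(y):=\beta t_i-2-\gamma\langle y,z\rangle$. Suppose that $\nabla^2G(Z(y))\succeq L^{-1}t_i^2c_ic_i^T$ whenever $V(y)>0$. Then*

$$\mathbb E\,(V(Y)-2Lp)_+^2\le8L^2e^{-p}.$$

*Proof.* Condition on the line parallel to $c_i$ that contains $Y$. This line meets $\mathbf{int}K^*$ in a half-line $y(\theta)=\bar y+\theta c_i$, $\theta>0$, with $\bar y\in\partial K^*$. Let $f(\theta)$ be the conditional density. By (11),

$$(\ln f)'=s_i(Z)-s_i(z),\qquad t_i'=t_i^2\,c_i^T\nabla^2G(Z)^{-1}c_i>0. \tag{13}$$

The first identity gives $\int_a^bs_i(Z)f\le f(b)+s_i(z)$ for $0<a<b$. Letting $a\to0$ and $b\to\infty$ proves (i).

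For (ii) we first show that $t_i\to0$ as $\theta\to0$. Suppose instead that $s_i(Z)$ stays bounded along a sequence $\theta\to0$. Since $\langle y(\theta)+c_i,Z\rangle=N+s_i(Z)$ and $\bar y+c_i\in\mathbf{int}K^*$, the points $Z$ stay bounded. By (10), $G(Z)$ stays bounded above, so these points have a limit point $\bar Z\in\mathbf{int}K$. Then $\bar y=-\nabla G(\bar Z)\in\mathbf{int}K^*$, a contradiction.

Thus $V<0$ for small $\theta$. We may assume that $V>0$ somewhere on the line. Let $\theta_0:=\inf\{\theta:V>0\}$, so that $\theta_0>0$ and $V(\theta_0)=0$. Wherever $V>0$, the hypothesis and (13) give $V'\le\beta L$. Hence

$$V(\theta)\le\beta L(\theta-\theta_0)\qquad\text{for }\theta\ge\theta_0 .$$

Since $t_i$ is increasing, we also have $\beta t_i\ge2$ for $\theta\ge\theta_0$. There $(\ln f)'\le\beta/2-s_i(z)\le-\beta/2$. Consequently, for $a>0$,

$$\Pr(V>a)\le\int_{\theta_0+a/(\beta L)}^\infty f\ \le\ e^{-a/(2L)}\int_{\theta_0}^\infty f\ \le\ e^{-a/(2L)} .$$

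Integrating this tail bound proves (ii). □

We will also use two elementary facts. First,

$$a^2\le2\Lambda a+(a-\Lambda)_+^2\qquad\text{for }a,\Lambda\ge0. \tag{14}$$

Second, suppose that $\Psi(\ell)=\min_\mu\Phi(\ell,\mu)$ with $\Psi$ and $\Phi$ smooth, and let $\mu^*$ be optimal at $\ell$. Then $\Phi(\cdot,\mu^*)-\Psi$ has a minimum at $\ell$, so

$$\nabla\Psi(\ell)=\nabla_\ell\Phi(\ell,\mu^*),\qquad\nabla^2\Psi(\ell)\preceq\nabla_\ell^2\Phi(\ell,\mu^*). \tag{15}$$

### 4.3. The Optimal Barrier

**Proof of Theorem 5.** Define

$$\Psi(\ell):=\min_{\mu\in\mathbb R}\Big\{n\mu+\frac1p\sum_{i=1}^m\ln\big(1+e^{p(\ell_i-\mu)}\big)\Big\}.$$

This is an entropic smoothing of the sum of the $n$ largest entries of $\ell$. It therefore weights the $n$ smallest slacks, the least of which determines the symmetry function through (8).

The objective is jointly convex. Since $0<n<m$, it has a unique nondegenerate minimizer $\mu^*$. With $T:=e^{\mu^*}$, (15) gives

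$$\sigma_i=\frac{t_i^p}{t_i^p+T^p}\in(0,1),\qquad\nabla^2\Psi\preceq p\,\mathrm{diag}\big(\sigma_i(1-\sigma_i)\big).$$

So $\Psi$ is a potential of degree $n$, and its barrier $F$ has parameter $\nu=2n+1$.

Fix $x\in\mathbf{int}S$ and $v\in S-x$. Put $z=(x,1)$, $h=(v,0)$ and $\delta=\delta(x)$. Our scaling gives $|s_i(h)|\le1$ for all $i$. Since $p\ge2$,

$$(1-\sigma_i)t_i^2=\frac{T^pt_i^2}{t_i^p+T^p}\le T^2 .$$

Hence (9) yields

$$\nabla^2G(Z)[h]\le\sum_i\sigma_it_i^2+pnT^2. \tag{16}$$

We bound $T$ first. An index with $t_i\le T/e$ has $\sigma_i\le e^{-p}$, so such indices carry total weight at most $n/e^2$. The remaining indices give

$$\sum_i\sigma_it_i\ge n(1-e^{-2})T/e\ge nT/4 .$$

By (8) and (12), for every value of $Y$,

$$\delta\sum_i\sigma_it_i\le R,\qquad\delta T\le4R/n. \tag{17}$$

Next apply Lemma 3(ii) with $\beta=\delta$, $\gamma=4/n$ and $L=2$. If $V>0$, then $t_i>T$ by (17). Hence $\sigma_i>1/2$, and (9) verifies the hypothesis of the lemma. With $\Lambda:=2+4R/n+4p$ we obtain

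$$\sum_i\mathbb E\,(\delta t_i-\Lambda)_+^2\le32me^{-p}\le5n .$$

By (14), (17) and $\sigma_i\le1$,

$$\sum_i\sigma_i(\delta t_i)^2\le2\Lambda R+\sum_i(\delta t_i-\Lambda)_+^2 .$$

Now (7) gives $\mathbb E R\le3n$ and $\mathbb E R^2\le12n^2$. Substituting into (12) and (16),

$$\delta^2\|v\|_x^2\le(4+8p)\,\mathbb E R+\frac{8+16p}n\,\mathbb E R^2+5n\le113n+216np\le273np .$$

By (8), $\|v\|_x\le34\sqrt{np}/\mathbf{sym}(x,S)$. This is the outer inclusion in (1), and the inner one is (A1). □

**Proof of Theorem 1(i).** Since $\varphi$ is nondecreasing in $m$, we may assume that $S$ has exactly $m$ facets. If $\varphi=n$, use Theorem 2.

Suppose next that $m\le2n$, so that $\varphi^2=m-n$. Use the logarithmic barrier $-\sum_i\ln s_i(x,1)$, whose parameter is $m$. At a vertex of $S$ at least $n$ slacks vanish, and the others are at most $1$. Hence $\sum_is_i(y,1)^2\le\sum_is_i(y,1)\le m-n$ for all $y\in S$. It follows that

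$$\|y-x\|_x^2\le\frac1{\delta(x)^2}\sum_i\big(s_i(y,1)-s_i(x,1)\big)^2\le\frac{8(m-n)}{\mathbf{sym}(x,S)^2}.$$

In the remaining case $m>2n$ and $\varphi^2=\min\{m-n,\,n\ln(2m/n)\}$. Then $p\le2\ln(2m/n)$ and $n\ln(2m/n)\le1.4(m-n)$. So $np\le2.8\varphi^2$, and Theorem 5 gives the factor $34\sqrt{2.8}\,\varphi\le60\varphi$. □

## 5. Rounding the Symmetrized Body

A locally $\rho$-rounding function has $\bar\nu\le\rho^2$ in the terminology of [11]. Recall that $p=2+\ln(m/n)$.

**Theorem 6.** *Let $m>n\ge1$.*

*(i) Every $n$-dimensional polytope with at most $m$ facets has a smooth locally $\rho$-rounding function with $\rho^2\le Cn\min\{n,p\}$. On some such polytope, every locally $\rho$-rounding function has $\rho^2\ge cn\min\{n,p\}$.*

*(ii) For every $\kappa\ge1$, every such polytope has a locally $\rho$-rounding self-concordant barrier with parameter $(2\kappa+1)(n+1)$ and*

$$\rho^2\le Cnp\,(\kappa+p/\kappa).$$

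Taking $\kappa=1$ gives $\nu=3n+3$ and $\bar\nu=O(np^2)$. Taking $\kappa=\sqrt p$ gives $\bar\nu=O(np^{3/2})$. For comparison, [11] obtains $\bar\nu=O(n\ln^3m)$ for a matrix function derived from the Lee–Sidford barrier, which also has a stronger self-concordance property.

The proof uses a regularized Lewis weight potential. Its properties below are essentially those of [12]; regularizing the weights so that $m/n$ replaces $m$ appears in [6]. We include a proof for completeness.

**Proposition 3.** *There is a potential $\Psi_1$ of degree $2d$ whose weights $\omega=\nabla\Psi_1$ satisfy $\omega_i\le2$, and whose function $G_1$ satisfies, for all $j$ and $h$,*

$$e^{-2}t_j^2s_j(h)^2\le\nabla^2G_1[h]\le(p+1)\sum_i\omega_it_i^2s_i(h)^2. \tag{18}$$

*Proof.* Let

$$\Psi_0(\ell):=\min_{Q\succ0}\Big\{\frac1p\sum_i\big(e^{2\ell_i}c_i^TQc_i\big)^{p/2}-\frac12\ln\det Q\Big\},\qquad\Psi_1(\ell):=\Psi_0(\ell)+\frac dm\sum_i\ell_i .$$

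The objective is coercive in $Q$ and has a positive definite Hessian in $Q$, so $\Psi_0$ is smooth. Rescaling $Q$ shows that $\Psi_0(\ell+\theta\mathbf 1)=\Psi_0(\ell)+d\theta$.

To prove convexity, write the minimizers at two points as $BB^T$ and $BDB^T$ with $D$ diagonal, and join them by $Q_\theta=BD^\theta B^T$. Along this path $\ln c_i^TQ_\theta c_i$ is convex and $\ln\det Q_\theta$ is affine. So the objective is convex when $\ell$ moves linearly along with it, and $\Psi_0$ is convex.

At the minimizer put $\lambda_i:=t_i^2c_i^TQc_i$. The optimality condition is

$$Q^{-1}=\sum_i\lambda_i^{p/2-1}t_i^2c_ic_i^T .$$

Keeping one term of this sum shows that $\lambda_j^{p/2}\le1$, and hence $Q^{-1}\succeq t_j^2c_jc_j^T$. By (15), $\omega_i=\lambda_i^{p/2}+d/m\le2$ and $\nabla^2\Psi_1\preceq p\,\mathrm{diag}(\omega)$. With (9), this gives the upper bound in (18).

Finally, $\omega_i\ge e^{-2}\lambda_i^{p/2-1}$. This is clear when $\lambda_i\ge e^{-2}$, and otherwise $\lambda_i^{p/2-1}\le e^{2-p}\le d/m$. So (9) gives $\nabla^2G_1\succeq e^{-2}Q^{-1}$, and the lower bound follows. □

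**Proof of Theorem 6.** We may assume in the upper bounds that $S$ has exactly $m$ facets. With $z=(x,1)$ and $h=(v,0)$, we have $v\in M_x$ exactly when $|s_i(h)|\le s_i(z)$ for all $i$.

(i) By (18), the function $e^2G_1(x,1)$ is locally $\rho$-rounding with $\rho^2=2e^2(p+1)d$. Together with Theorem 2, this gives the upper bound.

For $m\ge2n$ the lower bound follows from Theorem 1(ii) and Proposition 1. For $m<2n$ take the simplex $\{x\ge0:\mathbf 1^Tx\le1\}$ and $x=\mathbf 1/(2n)$. Then $M_x$ is a cube, and averaging $\|\cdot\|_x^2$ over its vertices gives $\rho^2\ge n$.

(ii) Let $F$ be the barrier of $\Psi=\kappa\Psi_1$. Here $N=2\kappa d$, $\nu=N+d$ and $\sigma_i\le2\kappa$. Let $v\in M_x$ and put $r_i:=s_i(z)t_i$. By (12) and (18),

$$\|v\|_x^2\le(p+1)\,\mathbb E\sum_i\sigma_ir_i^2,\qquad R=\sum_i\sigma_ir_i. \tag{19}$$

We first show that large $r_i$ contribute little to $R$. Convexity of $\Psi$ at $\ell(Z)$, followed by convexity of $G$ at $z$, gives

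$$\sum_i\sigma_i\ln r_i\ \ge\ G(Z)-G(z)\ \ge\ \langle\nabla G(z),Z-z\rangle .$$

By (9), $-\nabla G(z)$ is a positive combination of the $c_i$. So by Lemma 3(i) the last expression is integrable and has nonnegative expectation. Therefore

$$\mathbb E\sum_i\sigma_i(r_i-1-\ln r_i)\le\mathbb E R-N=d .$$

Each term on the left is nonnegative, and $r-1-\ln r\ge r/2$ for $r\ge6$. Hence

$$\mathbb E\sum_{i:\,r_i\ge6}\sigma_ir_i\le2d. \tag{20}$$

Next, (18) allows us to apply Lemma 3(ii) with $\beta=s_i(z)$, $\gamma=0$ and $L=e^2/\kappa$. With $\Lambda:=2+2e^2p/\kappa$ this gives

$$\sum_i\mathbb E\,(r_i-\Lambda)_+^2\le8e^2n/\kappa^2 .$$

Split the sum in (19) according to whether $r_i<6$. Using (14) and (20) for the large terms,

$$\mathbb E\sum_i\sigma_ir_i^2\le6\nu+4\Lambda d+16e^2n/\kappa\le Cn(\kappa+p/\kappa).$$

Together with (19) and (A1), this proves (ii). □

*Remark 3.* The mixing bound of [11] for the Dikin walk is $O(n\bar\nu)$. By Theorem 2, no choice of barrier brings this expression below order $n^3$ for all convex bodies. This limits that estimate; it is not a lower bound on the mixing time. Also, [11] allows matrix functions that are not Hessians, and our lower bounds do not apply to those.

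*Remark 4.* For self-concordant barriers on polytopes, Theorems 2 and 6 place the optimal worst-case $\bar\nu$ between $cn\min\{n,p\}$ and $Cn\min\{n,p^{3/2}\}$. We have not closed this gap. We conjecture that the lower bound gives the true order, as it does for the rounding (1).

## Appendix

### A. Standard Results

A $C^3$ function $F$ on $\mathbf{int}S$ with positive definite Hessian is a *self-concordant barrier with parameter $\nu$* if it tends to infinity at $\partial S$ and satisfies

$$|D^3F(x)[v,v,v]|\le2\|v\|_x^3,\qquad\langle\nabla F(x),v\rangle^2\le\nu\|v\|_x^2$$

for all $x\in\mathbf{int}S$ and $v\in\mathbb R^n$. The logarithmic barrier of a polytope with $m$ facets has parameter $m$ [14].

**(A1)** Every self-concordant barrier for $S$ satisfies $x+E_x\subset S$ for all $x\in\mathbf{int}S$ [14, Theorem 2.1.1].

**(A2)** Linear images of logconcave random vectors are logconcave [4]. A real logconcave random variable $X$ satisfies $|\mathbb E(X-\mathbb E X)^3|\le2(\mathrm{Var}X)^{3/2}$ [5, Lemma 2].

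**(A3)** Let $Y$ have density proportional to $e^{-U}$ on an open convex set, where $U$ is $C^2$ and $\nabla^2U\succ0$. Then $\mathrm{Var}\langle Y,h\rangle\le\mathbb E\,h^T\nabla^2U(Y)^{-1}h$ for every $h$ [4]; see also [2].
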